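\documentclass[review]{elsarticle}
\usepackage{amsmath,amsthm,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\begin{document}

\begin{frontmatter}

\title{On calibrated mid p-values that outperform randomized p-values}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Randomized p-values of Binomial tests and Fisher's exact tests are exactly uniform and give uniformly most powerful unbiased (UMPU) tests, but they are not reproducible. Mid p-values are reproducible but can exceed the nominal level. We replace the weight $1/2$ in a mid p-value by a deterministic function of the total count. The resulting test is nonrandomized and monotone, and it keeps its level for every sample size and nuisance parameter. Let $\sigma^2$ be the null variance of the total count. Once $\sigma$ is large, the test is strictly more powerful than the randomized UMPU test at every alternative whose log odds ratio, or log rate ratio, lies between $\exp(-c\sigma^{2/3})$ and a prescribed bound. The exponent $2/3$ is optimal at all but countably many levels. Under independence, the Benjamini-Hochberg procedure based on these tests always controls the false discovery rate. For a given number of hypotheses and large counts, it is also more powerful than the same procedure based on randomized p-values.
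\end{abstract}

\end{frontmatter}

\section{Introduction}

Exact tests for counts have discrete p-values, and three versions of them are commonly supplied to the Benjamini-Hochberg (BH) procedure \cite{BH}. Conventional p-values control the false discovery rate (FDR) but leave part of the level unused. Randomized p-values \cite{Habiger} use all of it. For the Binomial test (BT) and Fisher's exact test (FET) they give the uniformly most powerful unbiased (UMPU) test \cite{Tocher,LR}, but the same data may then lead to different discoveries. Mid p-values \cite{Lancaster} are reproducible but not super-uniform, and the general FDR bound for them is twice the nominal level \cite{HG}. Chen and Sarkar \cite{CS} gave restrictive conditions under which the BH procedure is conservative with mid p-values. In their simulations an adaptive version matched the power of its randomized competitor. They also noted that averaging a randomized p-value returns the mid p-value, and concluded that reproducibility conflicts with the purpose of randomization. This raises the question of how much power a valid and reproducible procedure has to give up.

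We show that, for large counts, such a procedure can gain power. We let the weight of the observed outcome in a mid p-value depend on the total count, whose null variance is denoted by $\sigma^2$. The size of the resulting test never exceeds the nominal level, and for large $\sigma$ it falls short by at most $\exp(-c\sigma^{2/3})$. Our main result, Theorem~\ref{ThmPower}, is that this test is then strictly more powerful than the UMPU test at all bounded effect sizes outside a strip of width $\exp(-c\sigma^{2/3})$ along the null. The exponent cannot be improved, and the gain carries over to the BH procedure. We also construct one valid nonrandomized p-value that serves all levels at once and is uniform up to $\sigma^{-2}\log^5\sigma$. This is optimal apart from the logarithm.

The use of the randomness of the total count to reduce conservativeness goes back to \cite{Barnard,Boschloo}. The closest work we know is \cite{SS}, where an unconditional test was found numerically to beat the UMPU test on part of the alternative. More recently, \cite{Baas} maximized average power by integer programming, \cite{HR} broke ties by using the individual observations, and \cite{DDR} adapted the critical constants of step-up procedures to discrete null distributions. We know of no earlier theorem giving a valid function of the two counts that dominates the UMPU test outside a vanishing strip. Our calibration uses G\"unt\"urk's filters for sigma-delta quantization \cite{Gunturk}. Such quantization was applied to Bernstein polynomials in \cite{GL}, with errors of any polynomial order. Small error in the size is not enough for our purpose, since the rounding must also keep the test monotone and increase its power.

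Section~\ref{SecPrelim} sets out the models and the p-values. Section~\ref{SecBounds} constructs the test and bounds its size and power. Section~\ref{SecFDR} treats the BH procedure, and Section~\ref{SecDisc} discusses the scope of the results.

\section{Preliminaries}\label{SecPrelim}

\subsection{Notations and conventions}

Fix an allocation fraction $\theta\in(0,1)$, a level $t\in(0,1/2)$ and a bound $B>0$ on effect sizes, and set $a=\min\{\theta,1-\theta\}$. Unless stated otherwise, the positive constants $c,C$ and those implied by $O(\cdot)$ and $\asymp$ depend only on $(\theta,t,B)$. They may change from line to line.

We observe independent counts $X$ and $Y$, with total $M=X+Y$.
\begin{itemize}
\item For a BT they are Poisson with means $\theta e^{\eta_1}$ and $(1-\theta)e^{\eta_2}$, and we put $n=\infty$.
\item For an FET they are Binomial with $\theta n$ and $(1-\theta)n$ trials and log odds $\eta_1$ and $\eta_2$.
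\end{itemize}
The effect size is $\psi=\eta_1-\eta_2$. To each $(\eta_1,\eta_2)$ we attach the null distribution $\Pr_0$ under which both parameters equal $\theta\eta_1+(1-\theta)\eta_2$. Let $b(k)=\Pr_0(M=k)$, with mean $\mu$ and variance $\sigma^2$, and let $f_k(x)=\Pr_0(X=x\mid M=k)$. The function $f_k$ is Binomial or hypergeometric and is free of the parameters. Moreover,
\begin{equation}\label{eqTilt}
\Pr(X=x,M=k)=Z^{-1}b(k)f_k(x)e^{\psi(x-\theta k)},\qquad Z=\mathbb{E}_0e^{\psi(X-\theta M)}\ge1 .
\end{equation}

Put $V(k)=k(1-k/n)$ and $\sigma_k=V(k)^{1/2}$. The function $V$ is concave and $1$-Lipschitz, and $\sigma^2=V(\mu)$. Let
\[
W=\{k:|k-\mu|\le\sigma^2/2\},\qquad W_1=\{k:|k-\mu|\le\sigma\},
\]
so that $\sigma^2/2\le V(k)\le3\sigma^2/2$ on $W$. We use the following standard facts about the Poisson or Binomial law $b$. It is unimodal, and Bernstein's inequality gives
\begin{equation}\label{eqBern}
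{\Pr}_0(|M-\mu|\ge y)\le2\exp\left(-c\min\{y^2/\sigma^2,y\}\right).
\end{equation}
For $\sigma\ge C$ we have $\|b\|_\infty\le C/\sigma$, $b\ge c/\sigma$ on $W_1$, and
\begin{equation}\label{eqRatio}
b(k+1)/b(k)=1+O\left((1+|k-\mu|)/\sigma^2\right)\quad\text{on }W.
\end{equation}
The symbol $E_k$ stands for any function of the form $C\exp(C|k-\mu|/\sigma)$. By \eqref{eqBern}, for large $\sigma$,
\begin{equation}\label{eqE}
\sum_kb(k)E_k\le C,\qquad\sum_{|k-\mu|\ge\sigma^2/8}b(k)E_k\le e^{-c\sigma^2}.
\end{equation}

\subsection{Conventional, randomized and mid p-values}

Let $T_k(x)=\sum_{x'\ge x}f_k(x')$. For testing $\psi\le0$ against $\psi>0$, the quantity
\[
T_M(X+1)+\gamma f_M(X)
\]
is the conventional p-value $p$ when $\gamma=1$ and the mid p-value when $\gamma=1/2$. It is the randomized p-value $\rho$ when $\gamma$ is an independent uniform variable on $(0,1)$. The test $\{\rho\le t\}$ is UMPU \cite[Section 4.5]{LR}.

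When $\theta=1/2$ we also test $\psi=0$ against $\psi\ne0$. The two-sided version of a test, at level $2t$, rejects when the one-sided test at level $t$ rejects for $(X,Y)$ or for $(Y,X)$. In the randomized case this means $\min\{\rho,1-\rho\}\le t$. These are the two-sided conventional and randomized tests of \cite{CS}.

A nonrandomized test is \emph{monotone} if a rejection persists when $X$ increases or $Y$ decreases; this is Barnard's convexity condition \cite{Barnard}. A test of the form $\{X\ge z_M\}$ is monotone if $z_{k+1}-z_k\in\{0,1\}$ for all $k$.

Define the critical count $x_k$ by $T_k(x_k+1)\le t<T_k(x_k)$, and set
\[
g_k=f_k(x_k),\quad w_k=\frac{t-T_k(x_k+1)}{g_k},\quad d_k=x_k-\theta k,\quad\zeta_k=d_k-w_k .
\]
Given $M=k$, the randomized test rejects if $X>x_k$, accepts if $X<x_k$, and rejects with probability $w_k\in[0,1)$ if $X=x_k$.

\begin{lemma}\label{LmBoundary}
For all $k$, we have $x_{k+1}-x_k\in\{0,1\}$ and $|d_k|\le C(1+\sigma_k)$. If $\sigma_k\ge C$, then $d_k\asymp\sigma_k$ and $g_k\asymp\|f_k\|_\infty\asymp1/\sigma_k$, the ratios $g_{k+1}/g_k$ and $f_k(x_k\pm1)/g_k$ are $1+O(1/\sigma_k)$, and
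\begin{equation}\label{eqRot}
w_{k+1}-w_k=x_{k+1}-x_k-\theta+O(1/\sigma_k).
\end{equation}
Equivalently, $\zeta_{k+1}-\zeta_k=O(1/\sigma_k)$. The constants are uniform for $t$ in compact subsets of $(0,1/2)$.
\end{lemma}

\begin{proof}
Generate $f_k$ by assigning events to the two groups one at a time. If $x$ of the first $k$ events went to the first group, the next one does so with probability $s_k(x)=\theta-(x-\theta k)/(n-k)$. By exchangeability, the $k$th event went there with probability $x/k$. Hence
\begin{equation}\label{eqStep}
\begin{aligned}
T_{k+1}(x+1)&=T_k(x+1)+s_k(x)f_k(x),\\
T_{k-1}(x)&=T_k(x+1)+(1-x/k)f_k(x).
\end{aligned}
\end{equation}
In particular $T_k(x)\le T_{k+1}(x)\le T_k(x-1)$, which gives the first claim. The law $f_k$ has mean $\theta k$ and variance $\theta(1-\theta)V(k)/(1-1/n)$, so Chebyshev's inequality gives the second.

Each $f_k$ is the law of a sum of independent Bernoulli variables. For such a sum with standard deviation $s$, the normal approximation has uniform error $O(1/s)$ for the distribution function and $O(1/s^2)$ for the point probabilities; see \cite{Pitman} for these facts. Since $0<t<1/2$, the stated orders and ratios follow.

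Finally, \eqref{eqStep} gives
\[
\begin{aligned}
w_{k+1}g_{k+1}&=(w_k-s_k(x_k))g_k&&\text{if }x_{k+1}=x_k,\\
(1-w_{k+1})g_{k+1}&=(s_k(x_k)-w_k)g_k&&\text{if }x_{k+1}=x_k+1.
\end{aligned}
\]
As $n-k\ge V(k)$, we have $s_k(x_k)=\theta+O(1/\sigma_k)$, and \eqref{eqRot} follows.
\end{proof}

Lemma~\ref{LmBoundary} says that $w_k$ nearly follows a rotation of the circle: each step raises it by about $1-\theta$ or lowers it by about $\theta$. Since $w_k\in[0,1)$, runs of steps of the same kind have bounded length where $\sigma_k\ge C$.

\subsection{Multiple testing with independent p-values}

Consider null hypotheses $H_1,\dots,H_m$ with independent p-values $P_i$ whose distribution functions are $F_i$. Let $I_0$ index the true nulls, and put $\pi_0=|I_0|/m$ and $\tau_r=r\alpha/m$. The BH procedure finds the largest $r$ such that at least $r$ p-values are at most $\tau_r$, and rejects the corresponding hypotheses.

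Let $R_i$ be the number of rejections when $P_i$ is replaced by $0$. It is a non-increasing function of the other p-values and depends only on how they compare with $\tau_1,\dots,\tau_m$. The hypothesis $H_i$ is rejected if and only if $P_i\le\tau_{R_i}$, in which case there are $R_i$ rejections. Thus, as in \cite{BY},
\begin{equation}\label{eqFDR}
\mathrm{FDR}=\sum_{i\in I_0}\mathbb{E}\left[\frac{F_i(\tau_{R_i})}{R_i}\right],\qquad
\Pr(H_i\text{ is retained})=\mathbb{E}\left[1-F_i(\tau_{R_i})\right].
\end{equation}

\section{Size and power bounds for a calibrated mid p-value}\label{SecBounds}

In this section we round each $w_k$ to $0$ or $1$. Rounding to the nearer value gives the mid p-value test. We instead use a slowly moving threshold, chosen so that the rounding errors cancel when they are averaged over $M$.

\subsection{Calibration of the weights}

Let $L\ge4$ be an integer and $\ell_j=1+Lj^2$. For $0\le j<\nu$, define
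\[
h_{\nu,j}=\prod_{0\le i<\nu,\ i\ne j}\frac{\ell_i}{\ell_i-\ell_j}.
\]
These are the Lagrange weights that extrapolate from $\ell_0,\dots,\ell_{\nu-1}$ to $0$. They form the filter of \cite{Gunturk}, and we prove the two properties that we need.

\begin{lemma}\label{LmFilter}
We have $|h_{\nu,0}-1|\le4/L$, and $|h_{\nu,j}|\le4/(Lj^2)$ for $j\ge1$. Further, there is $\beta=\beta(L)>0$ such that, if $\sigma$ is large in terms of $L$ and $\sigma^{2/3}/2\le\nu\le2\sigma^{2/3}$, then
\[
\sup_k\Big|b(k)-\sum_{j<\nu}h_{\nu,j}b(k+\ell_j)\Big|\le\exp(-4\beta\sigma^{2/3}).
\]
\end{lemma}

\begin{proof}
First, $1\le h_{\nu,0}=\prod_{i=1}^{\nu-1}(1+1/(Li^2))\le e^{2/L}\le1+4/L\le2$. For $j\ge1$,
\[
|h_{\nu,j}|\le\frac{h_{\nu,0}}{Lj^2}\prod_{1\le i<\nu,\ i\ne j}\frac{i^2}{|i^2-j^2|}
=\frac{h_{\nu,0}}{Lj^2}\cdot\frac{2((\nu-1)!)^2}{(\nu-1-j)!\,(\nu-1+j)!}\le\frac{4}{Lj^2}.
\]
The Hermite-Genocchi formula for the interpolation remainder gives
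\[
\Big|1-\sum_jh_{\nu,j}e^{-\mathrm{i}\omega\ell_j}\Big|\le\frac{|\omega|^\nu}{\nu!}\prod_j\ell_j\le(2L\nu|\omega|)^\nu .
\]
So the left side is at most $e^{-\nu}$ for $|\omega|\le1/(2eL\nu)$, and by the first part it is at most $5$ for all $\omega$. On $[-\pi,\pi]$, the characteristic function of $b$ has modulus at most $e^{-\sigma^2(1-\cos\omega)}\le e^{-2\sigma^2\omega^2/\pi^2}$. Fourier inversion therefore bounds the supremum by $e^{-\nu}+5\exp(-c\sigma^2/(L\nu)^2)$, which proves the claim.
\end{proof}

Put $\kappa=L^{-1/2}$. Throughout, $L$ is large in terms of $(\theta,t,B)$, and then a number $v\ge\kappa^{-4}$ is large in terms of $(\theta,t,B,L)$. \emph{The constants $c,C$ in this section do not depend on $L$ or $v$.}

Let $A$ be the set of totals $k$ with $k_0\le k\le k_1$, where
\[
\begin{aligned}
k_0&=\inf\{k:V(k)\ge v,\ x_k=x_{k-1}+1\},\\
k_1&=\sup\{k:V(k)\ge v,\ x_{k+1}=x_k\}.
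\end{aligned}
\]
It may be empty when $n$ is small. By the remark after Lemma~\ref{LmBoundary},
\[
\{k:V(k)\ge2v\}\subseteq A\subseteq\{k:V(k)\ge v\}.
\]
For $k'\in A$, let $\nu=\lceil V(k')^{1/3}\rceil$. Set $H(k',k'+\ell_j)=h_{\nu,j}$ for $j<\nu$, and $H(k',k)=0$ for all other $k$. The bounds in Lemma~\ref{LmFilter} do not involve $\nu$, so
\begin{equation}\label{eqH}
|H(k',k'+1)-1|\le4\kappa^2,\qquad\sum_{k'\in A,\ k'<k-1}|H(k',k)|\le7\kappa^2 .
\end{equation}
Since $v$ is large,
\begin{equation}\label{eqLag}
H(k',k)\ne0\quad\text{implies}\quad0<k-k'\le V(k')/10 .
\end{equation}
For $k\in A$, define a safety margin by
\[
\varepsilon_k=ag_k/20\ \text{ if }V(k)\le8v,\qquad\varepsilon_k=\exp(-\beta V(k)^{1/3})\ \text{ otherwise}.
\]
Then $\exp(-\beta V(k)^{1/3})\le\varepsilon_k\le ag_k/20$ on $A$.

Starting from $u_{k_0-1}=0$, define for successive $k\in A$
\begin{equation}\label{eqRec}
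\begin{gathered}
\gamma_k=\frac12+\frac{\kappa u_{k-1}}{g_k},\qquad\delta_k=\mathbf{1}\{w_k\ge\gamma_k\},\qquad e_k=g_k(\delta_k-w_k),\\
u_k=e_k+\varepsilon_k+\sum_{k'\in A,\ k'<k}H(k',k)u_{k'} .
\end{gathered}
\end{equation}
For $k\notin A$, put $\gamma_k=1$, $\delta_k=0$ and $e_k=-g_kw_k$. No unknown parameter enters these definitions. The \emph{calibrated test} rejects when the calibrated mid p-value
\[
T_M(X+1)+\gamma_Mf_M(X)
\]
is at most $t$.

\begin{lemma}\label{LmStable}
For $k\in A$, we have $a/4\le\gamma_k\le1-a/4$, $|u_k|\le g_k/\kappa$ and
\begin{equation}\label{eqU}
u_k-u_{k-1}=e_k+\varepsilon_k+O(\kappa g_k).
\end{equation}
If also $k+1\in A$, then
\begin{equation}\label{eqGamma}
\gamma_{k+1}-\gamma_k=\kappa(\delta_k-w_k+\varepsilon_k/g_k)+O(\kappa^2),
\end{equation}
so that $|\gamma_{k+1}-\gamma_k|\le2\kappa$. The calibrated test is $\{X\ge x_M+1-\delta_M\}$, and it is monotone.
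\end{lemma}

\begin{proof}
We use induction. Suppose that $\gamma_{k'}\in[0,1]$ for all $k'\le k$ in $A$. Then $|u_{k'}|\le g_{k'+1}/(2\kappa)$ for $k'<k$. By \eqref{eqLag} and Lemma~\ref{LmBoundary}, $g_{k'+1}\le Cg_k$ whenever $H(k',k)\ne0$. So \eqref{eqH} gives \eqref{eqU}, and hence $|u_k|\le g_k/\kappa$. Since $g_{k+1}/g_k=1+O(\kappa^2)$, \eqref{eqGamma} follows.

It remains to keep $\gamma_k$ in range. Suppose that $\gamma_k$ and $\gamma_{k+1}$ both exceed $1-a/3$. Write $w\ge w'$ for the two numbers $w_k,w_{k+1}$, and $\delta,\delta'$ for their roundings. By \eqref{eqRot},
\[
a-O(\kappa^2)\le w-w'\le1-a+O(\kappa^2).
\]
Thus $w'<1-a/3$ and $\delta'=0$. If $\delta=0$, then $\delta+\delta'-w-w'\le-a+O(\kappa^2)$. If $\delta=1$, then $w>1-a/3$ and
\[
\delta+\delta'-w-w'=1-2w+(w-w')\le-a/3+O(\kappa^2).
\]
The two terms $\varepsilon_k/g_k$ and $\varepsilon_{k+1}/g_{k+1}$ add at most $a/10$, so \eqref{eqGamma} gives $\gamma_{k+2}<\gamma_k$. Consequently, either $\gamma_k\le1-a/3+2\kappa$ and $\gamma_{k+2}\le1-a/3+6\kappa$, or $\gamma_{k+2}<\gamma_k$. Applying the same argument to $(1-w,1-\delta,1-\gamma)$ gives the corresponding lower bound. As $\gamma_{k_0}=1/2$, all $\gamma_k$ lie in $[a/3-6\kappa,1-a/3+6\kappa]$, which closes the induction.

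Since $0<\gamma_k\le1$, the test has the stated form. Let $k,k+1\in A$. If $x_{k+1}=x_k+1$, then $w_k-\gamma_k$ increases at this step, so $\delta_{k+1}\ge\delta_k$. If $x_{k+1}=x_k$, it decreases, so $\delta_{k+1}\le\delta_k$. In both cases $x_k+1-\delta_k$ increases by $0$ or $1$. The same is true outside $A$, and it is true at the two ends of $A$ by the choice of $k_0$ and $k_1$.
\end{proof}

Lemma~\ref{LmStable} shows that the calibrated test agrees with the UMPU test wherever the latter does not randomize. In particular, it rejects whenever the conventional test does. Its conditional size given $M=k$ is $t+e_k$.

\subsection{Bounds on the size}

\begin{theorem}\label{ThmSize}
For every $n$ and every parameter with $\psi\le0$, the calibrated test rejects with probability at most $t$. If $\psi=0$ and $\sigma^2>16v$, this probability is at least $t-\exp(-\beta\sigma^{2/3}/3)$.
\end{theorem}

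\begin{proof}
By monotonicity it suffices to consider $\psi=0$. The rejection probability is then $t+S$, where $S=\sum_kb(k)e_k$. We distinguish three ranges of $\sigma$, using a large constant $C_1$ that does not depend on $L$ or $v$.

\emph{Range 1: $\sigma^2\ge4v$.} Here $W\subseteq A$. By \eqref{eqRec},
\[
\sum_{k\in A}b(k)(e_k+\varepsilon_k)=\sum_{k'\in A}u_{k'}\Big(b(k')-\sum_{k\in A}H(k',k)b(k)\Big),
\]
where $|u_{k'}|\le C/(\kappa\sqrt v)\le C\kappa\le1$. If $|k'-\mu|\le\sigma^2/4$, every $k$ with $H(k',k)\ne0$ lies in $W$ by \eqref{eqLag}, and Lemma~\ref{LmFilter} bounds the bracket. For the other $k'$, \eqref{eqLag} gives $k-k'\le|k'-\mu|/2$, so $|k-\mu|\ge\sigma^2/8$. By \eqref{eqH} and \eqref{eqE}, these $k'$ contribute at most $3e^{-c\sigma^2}$. Hence
\[
\Big|\sum_{k\in A}b(k)(e_k+\varepsilon_k)\Big|\le\exp(-3\beta\sigma^{2/3}).
\]
On the other hand, $\sum_{k\in A}b(k)\varepsilon_k\ge\frac12\exp(-2\beta\sigma^{2/3})$, and $e_k\le0$ outside $A$. So $S<0$. If $\sigma^2>16v$, then $\varepsilon_k\le\exp(-\beta\sigma^{2/3}/2)$ on $W$, and the lower bound follows from \eqref{eqE}.

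\emph{Range 2: $C_1\le\sigma<2\sqrt v$.} By \eqref{eqU}, summation by parts and the unimodality of $b$,
\[
\sum_{k\in A}b(k)(e_k+\varepsilon_k)\le C\|b\|_\infty\sup_A|u_k|+C\kappa/\sqrt v\le C\kappa/\sigma .
\]
Extend $\varepsilon_k$ by setting $\varepsilon_k=g_kw_k$ outside $A$. Then $S\le C\kappa/\sigma-\sum_kb(k)\varepsilon_k$. For consecutive totals in $W_1$ we have $\varepsilon_k+\varepsilon_{k+1}\ge c/\sigma$. Indeed, $V\le8v$ on $W_1$, which settles the case where one of them lies in $A$. Otherwise we use $\max\{w_k,w_{k+1}\}\ge a/2$, which follows from \eqref{eqRot}. Thus $S\le(C\kappa-c)/\sigma<0$.

\emph{Range 3: $\sigma<C_1$.} We have $e_0=-t$, and for an FET also $e_n=-t$. One of these extreme totals has probability at least $e^{-4C_1^2}$. Since $e_k\le C/\sqrt v$ for every $k$, we get $S\le C/\sqrt v-te^{-4C_1^2}<0$.
\end{proof}

The argument in Range 2 also shows that the size of the conventional test is at most $t-c/\sigma$ for large $\sigma$. When $\theta=1/2$, the calibrated test rejects only if $X>Y$. So the two halves of its two-sided version are disjoint, and that version has size $2(t+S)$.

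\subsection{Bounds on the power}

Let $0<\psi\le B$ and $\sigma^2>16v$. Write $\Pi$ and $\Pi^*$ for the powers of the calibrated and randomized tests. Put $\Lambda(d)=e^{\psi d}$ in the one-sided case and $\Lambda(d)=2\cosh(\psi d)$ in the two-sided case. Let $d^\circ$ be a point of $\frac12\mathbb{Z}$ nearest to $\zeta_{\lfloor\mu\rfloor}+1/2$, so that $d^\circ\asymp\sigma$, and define
\[
\Psi(y)=\frac{\Lambda(d^\circ+y)-\Lambda(d^\circ)}{\Lambda'(d^\circ)},\qquad Q=\sum_kb(k)e_k\Psi(d_k-d^\circ).
\]
By \eqref{eqTilt},
\begin{equation}\label{eqSplit}
Z(\Pi-\Pi^*)=\sum_kb(k)e_k\Lambda(d_k)=\Lambda(d^\circ)S+\Lambda'(d^\circ)Q .
\end{equation}
Theorem~\ref{ThmSize} shows that $S$ is smaller in magnitude than any power of $1/\sigma$. The next lemma shows that $Q$ is positive and much larger.

\begin{lemma}\label{LmGain}
We have $Q\ge c/\sigma^2$. For a BT, and for an FET with $\theta\ne1/2$, we have $Q\ge c/\sigma$.
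\end{lemma}

\begin{proof}
\emph{Step 1: preliminary bounds.} For all $k$,
\begin{equation}\label{eqD}
|d_k-d^\circ|\le C(1+|k-\mu|/\sigma).
\end{equation}
On $W$ this follows by summing the increments of $\zeta_k$. Outside $W$ it follows from $|d_k|\le C(1+\sigma_k)$, $\sigma_k\le\sigma+|k-\mu|/\sigma$ and $\sigma\le2|k-\mu|/\sigma$. Next,
\[
|\Psi'(y)|\le(1+|y|)e^{B|y|}\ \text{ for all }y,\qquad\Psi'(y)\ge\tfrac12e^{-B|y|}\ \text{ for }y\ge-d^\circ/2 .
\]
In the one-sided case $\Psi'(y)=e^{\psi y}$, so this is clear. In the two-sided case,
\[
\Psi'(y)=\cosh\psi y+\coth(\psi d^\circ)\sinh\psi y=e^{\psi y}\,\frac{1-e^{-2\psi(d^\circ+y)}}{1-e^{-2\psi d^\circ}} .
\]
The upper bound follows from $\coth z\le1+1/z$, and the lower bound holds because $1-e^{-z}$ is increasing and concave. By \eqref{eqD} and \eqref{eqE}, the totals outside $W$ contribute $O(e^{-c\sigma^2})$ to $Q$.

\emph{Step 2: the cost of moving the threshold.} Put $y_k=\zeta_k+\gamma_k-d^\circ$ and $\Phi(y)=\int_0^y\Psi$. On $W$ we have $\varepsilon_k\le\kappa g_k$, and $1/\sigma\le\kappa^2$. So \eqref{eqRot} and \eqref{eqGamma} give $y_{k+1}-y_k=\kappa(\delta_k-w_k)+O(\kappa^2)$. By Taylor's theorem,
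\[
e_k\Psi(y_k)=\kappa^{-1}g_k\left(\Phi(y_{k+1})-\Phi(y_k)\right)+O(\kappa E_k/\sigma).
\]
By \eqref{eqRatio} and Lemma~\ref{LmBoundary}, $|b(k+1)g_{k+1}-b(k)g_k|\le b(k)E_k/\sigma^2$ on $W$. Also $|\Phi(y_k)|\le E_k$. Summation by parts and \eqref{eqE} now give
\begin{equation}\label{eqCost}
\Big|\sum_{k\in W}b(k)e_k\Psi(y_k)\Big|\le\frac{C}{\kappa\sigma^2}+\frac{C\kappa}{\sigma}\le\frac{C\kappa}{\sigma}.
\end{equation}

\emph{Step 3: the gain from rounding.} We have $(d_k-d^\circ)-y_k=w_k-\gamma_k$, and $e_k(w_k-\gamma_k)\ge0$ by the definition of $\delta_k$. Hence
\[
e_k\left(\Psi(d_k-d^\circ)-\Psi(y_k)\right)\ge0\quad\text{on }W.
\]
On $W_1$ this expression is at least $cG_k/\sigma$, where
\[
G_k=\min\{w_k,1-w_k\}\,|w_k-\gamma_k| .
\]
Together with \eqref{eqCost}, this yields
\begin{equation}\label{eqQ}
Q\ge\frac{c}{\sigma^2}\sum_{k\in W_1}G_k-\frac{C\kappa}{\sigma}.
\end{equation}

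Suppose that $\theta\ne1/2$, and let $\iota>0$ be the distance from $\{\theta,2\theta\}$ to $\mathbb{Z}$. By \eqref{eqRot}, three consecutive $w_k$ are at mutual distance at least $\iota-O(\kappa^2)$ modulo $1$. So at most one of them has $\min\{w_k,1-w_k\}<\iota/3$. Their thresholds differ by at most $4\kappa$, so at most one has $|w_k-\gamma_k|<\iota/3$. Thus one of the three has $G_k\ge\iota^2/9$, and \eqref{eqQ} gives $Q\ge c/\sigma$.

From now on let $\theta=1/2$. Let $\chi_k$ be the distance from $w_k$ to $\frac12\mathbb{Z}$. It is also the distance from $\zeta_k$ to $\frac12\mathbb{Z}$, so its increments on $W$ are $O(1/\sigma)$. Since $|w_{k+1}-w_k|=1/2+O(\kappa^2)$, one of any two consecutive totals has $|w_k-\gamma_k|\ge1/5$. Hence
\[
G_k+G_{k+1}\ge\min\{\chi_k,\chi_{k+1}\}/5 .
\]
Let $\chi<1/8$ be a small constant, to be fixed in Step 4 independently of $\kappa$. If $\chi_k\ge\chi$ for some $k\in W_1$, then $\chi_k\ge\chi/2$ for $c\chi\sigma$ consecutive totals in $W_1$. In that case \eqref{eqQ} gives $Q\ge(c\chi^2-C\kappa)/\sigma$, which suffices when $\kappa$ is small.

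\emph{Step 4: the case where $\chi_k<\chi$ throughout $W_1$.} Now $|\zeta_k+1/2-d^\circ|<\chi$ on $W_1$, because $\zeta_k$ has small increments. Let $N_0$ be the set of totals for which $k/2+d^\circ$ is an integer, and let $N_1$ be the set of totals of the other parity. For $k\in N_1$, put
\[
D_k=T_k(k/2+d^\circ+1/2)-t .
\]
Note that
\begin{equation}\label{eqTwo}
\begin{aligned}
D_k&=-w_kg_k&&\text{if }d_k=d^\circ-\tfrac12,\\
D_k&=(1-w_k)g_k&&\text{if }d_k=d^\circ+\tfrac12 .
\end{aligned}
\end{equation}
For $k\in N_1\cap W_1$, the number $w_k=d_k-\zeta_k$ is within $\chi$ of the integer $d_k-d^\circ+1/2$, which must therefore be $0$ or $1$. So $|D_k|\le C\chi/\sigma$ for these $k$.

For $k\in N_0\cap W$, subtracting the two identities in \eqref{eqStep} gives
\begin{equation}\label{eqDrift}
D_{k+1}-D_{k-1}=f_k(k/2+d^\circ)\,\frac{d^\circ}{V(k)}\,V'(k).
\end{equation}
The coefficient of $V'(k)$ is at most $C/\sigma^2$ on $W$ and at least $c/\sigma^2$ on $W_1$. Also $V'(k)=V'(\mu)-2(k-\mu)/n$. Let
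\[
\Delta=|V'(\mu)|+\sigma/n .
\]
For a BT, $\Delta=1$. For an FET with $q=\mu/n$, we have $\Delta=|1-2q|+q(1-q)/\sigma\ge c/\sigma$.

On one of the two intervals where $\sigma/2\le|k-\mu|\le\sigma$, the derivative $V'$ has constant sign and $|V'|\ge\Delta$. There $D_k$ is monotone, with steps of size at least $c\Delta/\sigma^2$. Hence
\begin{equation}\label{eqMany}
|D_k|\ge c\Delta/\sigma\quad\text{for at least }c\sigma\text{ totals in }N_1\cap W_1 .
\end{equation}
It follows that $\Delta\le C\chi$. For small $\chi$, this excludes the BT from the present case.

Let $K=\Delta^{-1/4}$, so that $1\le K\le C\sigma^{1/4}$. The totals with $|k-\mu|\le K\sigma+1$ lie in $W$ and have $|V'(k)|\le4K\Delta$. For those in $N_1$, summing \eqref{eqDrift} gives
\[
|D_k|\le C(\chi+K^2\Delta)/\sigma\le C\sqrt\chi/\sigma<g_k/8
\]
when $\chi$ is small. Since $f_k(x_k\pm1)\ge g_k/2$, one of the two cases in \eqref{eqTwo} must hold. In the first, $w_k<1/8\le\gamma_k$ and $\delta_k=0$. In the second, $w_k>7/8\ge\gamma_k$ and $\delta_k=1$. In both cases $e_k=D_k$, the test rejects exactly when $X-k/2>d^\circ$, and
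\[
e_k\Psi(d_k-d^\circ)\ge c|D_k| .
\]
Now take $k\in N_0$ with $|k-\mu|\le K\sigma$. Its two neighbours are of the kind just treated. By monotonicity, the test at total $k$ rejects when $X-k/2>d^\circ$ and accepts when $X-k/2<d^\circ$. So $e_k\Psi(d_k-d^\circ)\ge0$.

By \eqref{eqE}, the totals with $|k-\mu|>K\sigma$ contribute at most $Ce^{-K}/\sigma+e^{-c\sigma^2}$ to $Q$ in absolute value. Using \eqref{eqMany}, we obtain
\[
Q\ge\frac{c\Delta-C\exp(-\Delta^{-1/4})}{\sigma}-e^{-c\sigma^2}.
\]
Since $c/\sigma\le\Delta\le C\chi$, the right side is at least $c/\sigma^2$ when $\chi$ is small. None of the conditions on $\chi$ involves $\kappa$, so the proof is complete.
\end{proof}

\begin{theorem}\label{ThmPower}
Consider a BT, or an FET with any $n$. At every parameter with
\[
\sigma^2>16v\qquad\text{and}\qquad\exp(-\beta\sigma^{2/3}/7)\le\psi\le B,
\]
the calibrated test is strictly more powerful than the randomized UMPU test. More precisely,
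\begin{equation}\label{eqMain}
1-\Pi\le\left(1-c\psi^2/\sigma^2\right)(1-\Pi^*).
\end{equation}
For $\theta=1/2$, the same holds for the two-sided tests with $|\psi|$ in place of $\psi$.
\end{theorem}

\begin{proof}
In the two-sided case we may assume $\psi>0$ by symmetry. The ratio $\Lambda'(d^\circ)/\Lambda(d^\circ)$ equals $\psi$ or $\psi\tanh(\psi d^\circ)$, so it is at least $c\psi^2$. By \eqref{eqSplit}, Theorem~\ref{ThmSize} and Lemma~\ref{LmGain},
\[
Z(\Pi-\Pi^*)\ge\Lambda(d^\circ)\left(c\psi^2/\sigma^2-\exp(-\beta\sigma^{2/3}/3)\right)\ge c\Lambda(d^\circ)\psi^2/\sigma^2 .
\]
The randomized test can accept only if $X\le x_M$. So \eqref{eqTilt}, \eqref{eqD} and \eqref{eqE} give
\[
Z(1-\Pi^*)\le\sum_kb(k)\Lambda(d_k)\le\Lambda(d^\circ)\sum_kb(k)e^{B|d_k-d^\circ|}\le C\Lambda(d^\circ).
\]
Dividing the first inequality by the second proves \eqref{eqMain}.
\end{proof}

Theorem~\ref{ThmPower} is consistent with the UMPU property because the calibrated test is biased, although for large counts its size falls short by at most $\exp(-c\sigma^{2/3})$. The gain in power is far larger than this shortfall. Suppose that $\psi\sigma$ stays in a compact subset of $(0,\infty)$. Then $Z\asymp1$ and $\Lambda'(d^\circ)\asymp1/\sigma$, so \eqref{eqSplit} gives $\Pi-\Pi^*\ge c/\sigma^2$ for a BT and for an FET with $\theta\ne1/2$.

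\subsection{Tightness of the exponent}

\begin{theorem}\label{ThmSharp}
Fix $\theta$. For all but countably many $t\in(0,1/2)$, the following holds for every $\lambda>2/3$. No monotone nonrandomized test in the BT model has either of these properties:
\begin{enumerate}
\item[(i)] For some $C$, $|\Pr_0(\text{reject})-t|\le C\exp(-\sigma^\lambda)$ at every null parameter.
\item[(ii)] It has level $t$, and for some $C$ its power is at least $\Pi^*$ at every parameter with $\sigma\ge C$ and $\psi=\exp(-\sigma^\lambda)$.
\end{enumerate}
The same is true of sequences of such tests in the FET model with $n\to\infty$ and $C$ independent of $n$.
\end{theorem}

\begin{proof}
By \eqref{eqTilt}, the total variation distance between $\Pr$ and $\Pr_0$ is $O(\psi\sigma)$ when $\sigma\ge1$ and $\psi\sigma\le1$. Since $\Pi^*\ge t$, property (ii) implies (i) with any smaller exponent. Next, a sequence of tests in the FET model has a subsequence along which the decision at each $(x,y)$ is eventually constant. Holding $\mu$ fixed and using the Poisson limit, we see that (i) passes to the limiting test. So it suffices to treat (i) for a BT, where $\sigma^2=\mu$.

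For an integer $N\ge3$, put $\vartheta=1/3+1/N$. Let $\mathcal{C}_N$ be the class of monotone nonrandomized tests for which some $t\in[1/N,1/2)$ satisfies
\[
|{\Pr}_0(\text{reject})-t|\le N\exp(-\mu^\vartheta)\quad\text{for all }\mu .
\]
Every test satisfying (i) lies in some $\mathcal{C}_N$, and a test determines its $t$. It is thus enough to show that $\mathcal{C}_N$ is finite. In the rest of the proof, constants depend only on $(\theta,N)$.

A test in $\mathcal{C}_N$ has the form $\{X\ge z_M\}$ with $0\le z_k\le k+1$, and $z_k-\theta k$ is $1$-Lipschitz in $k$. If $|z_k-\theta k|>y\sqrt k$, Chebyshev's inequality for $M$ and for $X-\theta M$ shows that the size at $\mu=k$ is within $8/y^2$ of $0$ or $1$. Hence $|z_k-\theta k|\le C\sqrt k$ for $k\ge C$.

Suppose that two tests in $\mathcal{C}_N$ first differ at a large total $k$. Let $\xi_j$ be the difference of their conditional sizes at total $k+j$. Then $|\xi_j|\le1$, and $|\xi_0|\ge c/\sqrt k$ by the local limit theorem. The difference of their sizes is
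\[
\mathcal{F}(\mu)=\sum_{j\ge0}\xi_j\frac{e^{-\mu}\mu^{k+j}}{(k+j)!}.
\]
For $\mu\le k/2$ we have $|\mathcal{F}(\mu)|\le e^{-ck}$. For $\mu\ge k/2$ we have $|\mathcal{F}(\mu)-\mathcal{F}(k/2)|\le4N\exp(-(k/2)^\vartheta)$. So $\|\mathcal{F}\|_\infty\le\exp(-ck^\vartheta)$.

We now use the small-arc method of \cite{BE}, at the scale familiar from trace reconstruction \cite{DOS,NP}. Let $\Gamma(z)=\sum_j\xi_jz^j$. If $\operatorname{Re}(1/z)>1$, then
\[
z^{k+1}\Gamma(z)=\int_0^\infty\mathcal{F}(\mu)e^{-(1/z-1)\mu}\,\mathrm{d}\mu .
\]
Put $\omega=k^{-1/3}$ and consider the circle $|z|=1/(1+\omega^2)$. On the arc $|\arg z|\le\omega$ we have $\operatorname{Re}(1/z)-1\ge\omega^2/4$, and therefore
\[
|\Gamma(z)|\le4\omega^{-2}(1+\omega^2)^{k+1}\|\mathcal{F}\|_\infty\le\exp(Ck^{1/3}-ck^\vartheta).
\]
On the whole circle, $|\Gamma|\le2\omega^{-2}$. Jensen's formula gives
\[
\log(c/\sqrt k)\le\log|\Gamma(0)|\le\frac{\omega}{\pi}\left(Ck^{1/3}-ck^\vartheta\right)+\log(2k^{2/3}).
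\]
Since $\vartheta>1/3$, this forces $k\le C$. So a test in $\mathcal{C}_N$ is determined by its decisions at boundedly many outcomes, and $\mathcal{C}_N$ is finite.
\end{proof}

\section{FDR and power bounds under independence}\label{SecFDR}

\subsection{Bounds associated with calibrated mid p-values}

Consider $m$ independent pairs of counts, each following the BT or the FET model. Let $\psi_{(i)}$ and $\sigma_{(i)}$ be the values of $\psi$ and $\sigma$ for the $i$th pair, and put $\sigma_*=\min_i\sigma_{(i)}$. The hypotheses are one-sided, or two-sided with $\theta=1/2$. Fix $\alpha\in(0,1/2)$.

Construct the calibrated tests at the levels $\tau_1,\dots,\tau_m$ with common $L$ and $v$. Take $v$ so large that $\|f_k\|_\infty<\alpha/(2m)$ whenever $V(k)\ge v$. Then an outcome rejected by the calibrated test at level $\tau_r$ is rejected by the conventional test at level $\tau_{r+1}$, so the calibrated tests are nested. Let $\widetilde P_i$ be the smallest $\tau_r$ at which $H_i$ is rejected, or $1$ if there is none.

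\begin{theorem}\label{ThmBH}
Apply the BH procedure to $\widetilde P_1,\dots,\widetilde P_m$.
\begin{enumerate}
\item[(i)] For all sample sizes and parameters, its FDR is at most $\pi_0\alpha$. It rejects every hypothesis that the BH procedure rejects with conventional p-values.
\item[(ii)] There is $s_0=s_0(\theta,\alpha,m,B)$ with the following property. Suppose that $\sigma_*\ge s_0$, that $\psi_{(i)}=0$ for $i\in I_0$, and that
\[
\sigma_{(i)}\exp(-\beta\sigma_*^{2/3}/7)\le|\psi_{(i)}|\le B\quad\text{for }i\notin I_0 .
\]
Then each false null is rejected with strictly larger probability than by the BH procedure with randomized p-values. Moreover, the FDR is at least $\pi_0\alpha-2m\exp(-\beta\sigma_*^{2/3}/3)$.
\end{enumerate}
\end{theorem}

\begin{proof}
By nestedness, $\{\widetilde P_i\le\tau_r\}$ is the calibrated test at level $\tau_r$, and it contains the conventional rejection region. Part (i) follows from \eqref{eqFDR} and Theorem~\ref{ThmSize}.

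For (ii), put $\epsilon=2\exp(-\beta\sigma_*^{2/3}/3)$. Theorem~\ref{ThmSize} gives $\tau_r-\epsilon\le F_j(\tau_r)\le\tau_r$ for $j\in I_0$, and the lower bound on the FDR follows from \eqref{eqFDR}. The points $\tau_r$ cut $[0,1]$ into cells of length at least $\alpha/m$. So, for $j\in I_0$, each cell has at most $1+m\epsilon/\alpha$ times the probability under $\widetilde P_j$ that it has under a uniform variable.

Fix $i\notin I_0$, and use a star for quantities based on randomized p-values. By \eqref{eqFDR} and \eqref{eqMain}, the probability of retaining $H_i$ is at most
\[
\big(1-c\psi_{(i)}^2/\sigma_{(i)}^2\big)\,\mathbb{E}\left[1-F_i^*(\tau_{R_i})\right],
\]
where $c$ now depends on $(\theta,\alpha,m,B)$. In $R_i$, replace the p-values of the other false nulls by randomized ones. By Theorem~\ref{ThmPower} and independence, this makes $R_i$ stochastically smaller, so the expectation does not decrease. Then replace the p-values of the true nulls by uniform ones. The probability of retaining $H_i$ is therefore at most
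\[
\big(1-c\psi_{(i)}^2/\sigma_{(i)}^2\big)(1+m\epsilon/\alpha)^m\,\mathbb{E}\left[1-F_i^*(\tau_{R_i^*})\right].
\]
The last expectation is the probability that the randomized procedure retains $H_i$, and it is positive. Since $\psi_{(i)}^2/\sigma_{(i)}^2\ge\exp(-2\beta\sigma_*^{2/3}/7)$ and $2/7<1/3$, the factor in front of it is less than $1$ for large $\sigma_*$.
\end{proof}

Unlike the sufficient conditions in \cite{CS}, Theorem~\ref{ThmBH}(i) places no restriction on $\pi_0$, on $m$ or on the counts.

\subsection{Bounds that do not depend on the number of hypotheses}

The threshold $s_0$ depends on $m$, because $m$ levels are calibrated at once. The next theorem determines, up to logarithms, how closely one nonrandomized p-value can match $\rho$ at all levels. Its constants may depend on the interval $\mathcal{T}$ in place of $t$.

\begin{theorem}\label{ThmAll}
There is a nonrandomized p-value $\widehat P$, whose definition depends only on $\theta$ and $n$, such that $\Pr_0(\widehat P\le t)\le t$ for every $t\in[0,1]$ and every $\mu$. Let $\mathcal{T}\subset(0,1/2)$ be a compact interval of positive length. If $\sigma\ge C$ and $|\psi|\sigma\le B$, then
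\[
\sup_{t\in\mathcal{T}}\big|\Pr(\widehat P\le t)-\Pr(\rho\le t)\big|\le C\sigma^{-2}\log^5\sigma .
\]
For any nonrandomized function of $(X,Y)$ in place of $\widehat P$, this supremum is at least $c\sigma^{-2}$ when $\psi=0$ and $\sigma\ge C$.
\end{theorem}

\begin{proof}
\emph{Construction.} Let $j_0$ be large in terms of $\theta$. For $j\ge j_0$, let $\mathcal{B}_j=\{k:2^j\le V(k)<2^{j+1}\}$. This set consists of at most two intervals, each of length $O(2^j)$, which we treat separately. Divide $(0,1]$ into $2^j$ equal cells. For each outcome $(x,k)$ and each cell, introduce a variable equal to the conditional probability that $\rho$ falls in that cell, and give it the weight $f_k(x)$. A rectangle is the product of a dyadic interval of totals and a dyadic interval of cells. Each variable lies in at most $N=Cj^2$ rectangles.

We round the variables by the method of Beck and Fiala \cite{BF}. Suppose that $s>0$ variables lie strictly between $0$ and $1$. They belong to at most $s/2$ outcomes, and fewer than $s/2$ rectangles contain more than $2N$ of them. So we can move them along a nonzero direction that preserves the sum for each outcome and the weighted sum for each of those rectangles. We do so until one more variable reaches $0$ or $1$, and repeat. At the end, each outcome has selected one cell that initially had positive probability. The weighted sum over any rectangle has changed by at most $2N\cdot C2^{-j/2}$.

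Let $P^\circ$ be the right endpoint of the selected cell. For an interval $I\subseteq\mathcal{B}_j$ and a cell endpoint $t'$, the set $I\times(0,t']$ is a disjoint union of $O(j^2)$ rectangles. Hence
\begin{equation}\label{eqDisc}
\Big|\sum_{k\in I}\left({\Pr}_0(P^\circ\le t'\mid M=k)-t'\right)\Big|\le Cj^42^{-j/2}.
\end{equation}
Put $j(k)=j$ on $\mathcal{B}_j$. If $V(k)<2^{j_0}$, put $j(k)=j_0$ and $P^\circ=p$. With $\epsilon_j=j^52^{-j}$, define $\widehat P=\min\{1,P^\circ+\epsilon_{j(M)}\}$.

\emph{Validity.} Let $t<1$. On $\mathcal{B}_j$ there is no rejection if $t\le\epsilon_j$. Otherwise we apply \eqref{eqDisc} with the largest endpoint $t'\le t-\epsilon_j$. Since the superlevel sets of $b$ are intervals, we obtain
\begin{equation}\label{eqValid}
{\Pr}_0(\widehat P\le t)\le t-\mathbb{E}_0\min\{t,\epsilon_{j(M)}\}+C\sum_{j\ge j_0,\ \epsilon_j<t}j^42^{-j/2}\max_{\mathcal{B}_j}b .
\end{equation}
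Let $J=\max\{j_0,\lfloor\log_2\sigma^2\rfloor\}$. As $\mathbb{E}_0V(M)\le\sigma^2$, Markov's inequality gives $\Pr_0(j(M)\le J+1)\ge1/2$. So the expectation in \eqref{eqValid} is at least $\min\{t,\epsilon_J\}/4$.

We always have $\max_{\mathcal{B}_j}b\le C2^{-j/2}$. This follows from the bound on $\|b\|_\infty$ if $\sigma^2\ge2^{j-1}$, and from \eqref{eqBern} otherwise. So a term with $|j-J|\le2$ is at most $C\epsilon_j/j\le C\min\{t,\epsilon_J\}/j_0$. If $|j-J|\ge3$, then \eqref{eqBern} gives $\max_{\mathcal{B}_j}b\le2\exp(-c2^{\max\{j,J\}})$. The term is then at most $Cj^{-2}\min\{\epsilon_j,\epsilon_J\}$. Thus the sum in \eqref{eqValid} is at most $C\min\{t,\epsilon_J\}/j_0$, with $C$ depending only on $\theta$. Validity follows for large $j_0$.

\emph{Accuracy.} The bound \eqref{eqDisc} is two-sided, $t'\ge t-2\epsilon_j$, and $|j(k)-J|\le2$ on $W$ for large $\sigma$. So the same estimates give $\Pr_0(\widehat P\le t)\ge t-C\epsilon_J$, where $\epsilon_J\asymp\sigma^{-2}\log^5\sigma$.

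Let $t\in\mathcal{T}$ and $k\in W$. At the outcome $(x,k)$, the value of $\widehat P$ is within $C\epsilon_J=o(1/\sigma)$ of $[T_k(x+1),T_k(x)]$. By Lemma~\ref{LmBoundary}, the tests $\{\widehat P\le t\}$ and $\{\rho\le t\}$ can differ only if $|x-x_k|\le1$. For such $x$ we have $f_k(x)\le C/\sigma$. By \eqref{eqD} and $|\psi|\le B/\sigma$, we also have
\[
e^{\psi(x-\theta k)}=e^{\psi d^\circ}+O(E_k/\sigma),\qquad e^{\psi d^\circ}\le C .
\]
Further, $\Pr(M\notin W)\le Ce^{-c\sigma^2}$ by \eqref{eqTilt} and the Cauchy-Schwarz inequality. Therefore \eqref{eqTilt} and \eqref{eqE} bound the difference of the two rejection probabilities by
\[
C\,|{\Pr}_0(\widehat P\le t)-t|+C/\sigma^2\le C\epsilon_J .
\]

\emph{Lower bound.} Suppose that the supremum is at most $c_1\sigma^{-2}$ at $\psi=0$. Consider the outcomes whose p-values lie in $\mathcal{T}$ with its left endpoint removed. Each has probability at most $2c_1\sigma^{-2}$, and together they have probability at least $|\mathcal{T}|/2$. By Chebyshev's inequality and the local limit theorem for $X$ and $Y$, all outcomes outside a set of probability $|\mathcal{T}|/4$ have probability at least $c\sigma^{-2}$. Hence $2c_1\ge c$.
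\end{proof}

For $\theta=1/2$, the quantity $2\min\{\widehat P(X,Y),\widehat P(Y,X)\}$ is a valid two-sided p-value. By \eqref{eqFDR}, the BH procedure based on either version has FDR at most $\pi_0\alpha$ for every $m$ when the true nulls have $\psi=0$.

\section{Discussion}\label{SecDisc}

For BT's and FET's with large counts, reproducibility is compatible with validity and with the full use of the nominal level. Among bounded effect sizes, the randomized UMPU test keeps its advantage only within $\exp(-c\sigma^{2/3})$ of the null. Outside that strip it is beaten by a deterministic test that differs from it only at the outcomes where it randomizes. Theorem~\ref{ThmSharp} shows that, apart from countably many levels, no monotone test achieves a strip with a better exponent.

The results have three limitations. First, validity is unconditional, as for the tests in \cite{Barnard,Boschloo}, so it does not extend to designs that fix the total count. Second, we have not optimized or evaluated $L$ and $v$. The theorems establish what is attainable, and the counts at which the gain begins remain to be studied numerically. Third, the strict gain in Theorem~\ref{ThmBH} is proved for counts that are large in terms of $m$. Some such condition is needed for nearly exact calibration: by the lower bound in Theorem~\ref{ThmAll}, an error $o(\sigma^{-2})$ at all $m$ levels requires $m=O(\sigma^2)$. For larger $m$, Theorem~\ref{ThmAll} retains FDR control and matches the randomized p-value to within $\sigma^{-2}\log^5\sigma$ at fixed levels and local alternatives, but we have not proved a strict gain in that regime.

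\begin{thebibliography}{99}

\bibitem{Baas} S. Baas, Y. Racah, E. Berkman, S. S. Villar, An integer programming-based approach to construct exact two-sample binomial tests with maximum power, arXiv:2503.13689.

\bibitem{Barnard} G. A. Barnard, Significance tests for $2\times2$ tables, Biometrika 34 (1947) 123--138.

\bibitem{BF} J. Beck, T. Fiala, ``Integer-making'' theorems, Discrete Appl. Math. 3 (1981) 1--8.

\bibitem{BH} Y. Benjamini, Y. Hochberg, Controlling the false discovery rate: a practical and powerful approach to multiple testing, J. R. Stat. Soc. Ser. B 57 (1995) 289--300.

\bibitem{BY} Y. Benjamini, D. Yekutieli, The control of the false discovery rate in multiple testing under dependency, Ann. Statist. 29 (2001) 1165--1188.

\bibitem{BE} P. Borwein, T. Erd\'elyi, Littlewood-type problems on subarcs of the unit circle, Indiana Univ. Math. J. 46 (1997) 1323--1346.

\bibitem{Boschloo} R. D. Boschloo, Raised conditional level of significance for the $2\times2$-table when testing the equality of two probabilities, Statist. Neerlandica 24 (1970) 1--35.

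\bibitem{CS} X. Chen, S. K. Sarkar, On Benjamini-Hochberg procedure applied to mid p-values, J. Statist. Plann. Inference 205 (2020) 34--45; arXiv:1906.01701.

\bibitem{DOS} A. De, R. O'Donnell, R. A. Servedio, Optimal mean-based algorithms for trace reconstruction, in: Proc. 49th ACM Symposium on Theory of Computing, 2017.

\bibitem{DDR} S. D\"ohler, G. Durand, E. Roquain, New FDR bounds for discrete and heterogeneous tests, Electron. J. Stat. 12 (2018) 1867--1900.

\bibitem{Gunturk} C. S. G\"unt\"urk, One-bit sigma-delta quantization with exponential accuracy, Comm. Pure Appl. Math. 56 (2003) 1608--1630.

\bibitem{GL} C. S. G\"unt\"urk, W. Li, Approximation with one-bit polynomials in Bernstein form, Constr. Approx. 57 (2023) 601--630.

\bibitem{Habiger} J. D. Habiger, Multiple test functions and adjusted p-values for test statistics with discrete distributions, J. Statist. Plann. Inference 167 (2015) 1--13.

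\bibitem{HR} J. D. Habiger, P. Rudra, Minimally discrete and minimally randomized p-values, arXiv:2602.18656.

\bibitem{HG} R. Heller, H. Gur, False discovery rate controlling procedures for discrete tests, arXiv:1112.4627.

\bibitem{Lancaster} H. O. Lancaster, Significance tests in discrete distributions, J. Amer. Statist. Assoc. 56 (1961) 223--234.

\bibitem{LR} E. L. Lehmann, J. P. Romano, Testing Statistical Hypotheses, 3rd ed., Springer, 2005.

\bibitem{NP} F. Nazarov, Y. Peres, Trace reconstruction with $\exp(O(n^{1/3}))$ samples, in: Proc. 49th ACM Symposium on Theory of Computing, 2017.

\bibitem{Pitman} J. Pitman, Probabilistic bounds on the coefficients of polynomials with only real zeros, J. Combin. Theory Ser. A 77 (1997) 279--303.

\bibitem{SS} S. Suissa, J. J. Shuster, Are uniformly most powerful unbiased tests really best?, Amer. Statist. 38 (1984) 204--206.

\bibitem{Tocher} K. D. Tocher, Extension of the Neyman-Pearson theory of tests to discontinuous variates, Biometrika 37 (1950) 130--144.

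\end{thebibliography}

\end{document}
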